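# Learning many overlapping subgroups from sparsely observed curves with an unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-plane analysis of functional responses fits one plane and then estimates the within-curve covariance from the residuals. We study $K$ overlapping subgroup effects, which can generate $2^K$ subgroups, and reverse the order of these steps. Suppose that the covariates are bounded, the effect curves are linearly independent in a chosen finite basis, and the subject-level deviation is a Gaussian process. Six noisy measurements per subject, at random times, then suffice to estimate its unknown covariance in that basis by one semidefinite program. The memberships may be arbitrarily dependent, and the grouping variables are not used. Under a further nonsingularity condition, the rate is $n^{-1/2}$ and $K$ is recovered. With this estimate we learn the regression function for crossing planes, oblique trees and other overlaid convex partitions, under any covariate distribution with little mass near the boundaries. For nondegenerate crossing planes with a scalar effect modifier and one smoothly distributed grouping variable, every plane is recovered at rate $1/n$. Sample size and running time are polynomial, of large degree, in $K$, the dimensions and the conditioning. Without linear independence, such a guarantee would solve the noisy parity problem.

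*Keywords:* Change-plane analysis; Deconvolution; Multiple subgroups; Semidefinite programming; Sparse functional data.

## 1 Introduction

Curves from different subjects often respond to the same predictors in different ways. Change-plane analysis describes this heterogeneity through the sign of a linear score of grouping variables (Seo and Linton, 2007; Fan et al., 2017). Guan et al. (2025) brought the approach to functional responses. They fit one plane by alternating minimization, estimate the within-curve covariance from the residuals, and refit with weights. They leave multiple subgroups to future work and name computation as the obstacle.

Their example of epidemic mortality curves shows why the extension matters. Wealth, age structure and hospital capacity may each split the countries differently, and each split may act on a different phase of the epidemic. With $K$ splits there are up to $2^K$ subgroups, most of which contain no sampled subject. If each curve is also seen at only a few times, no subject's memberships can be read from that subject's data.

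Existing methods cover restricted configurations. Li et al. (2021) treat parallel planes. Yan and Chen (2024) obtain the rate $1/n$ for two crossing planes by mixed integer programming. Diakonikolas et al. (2020) treat rectangles in fixed dimension. The closest polynomial-time results concern rectified linear networks with several outputs and a full-rank output matrix. Ge et al. (2019) assume symmetric inputs, and Bakshi et al. (2019) assume Gaussian or symmetric inputs. Both observe the whole output vector, and both allow non-Gaussian noise.

We consider the model
$$
Y(s)=X^{\mathrm T}\beta(s)+\sum_{\ell=1}^{L}\sum_{j=1}^{K_\ell}\tilde X^{\mathrm T}\delta_{\ell j}(s)\,I_{\ell j}+\nu(s),\qquad s\in[0,1]. \tag{1}
$$
Here $X\in\mathbb R^p$ contains the predictors, $\tilde X\in\mathbb R^d$ is a subvector of $X$, and $\nu$ is a mean-zero process. Grouping $\ell$ partitions the range of $Z\in\mathbb R^{q+1}$ into cells $\mathcal A_{\ell0},\dots,\mathcal A_{\ell K_\ell}$, and $I_{\ell j}=I(Z\in\mathcal A_{\ell j})$. We write $K=\sum_\ell K_\ell$ and $V=(X,Z)$. Crossing planes correspond to $K_\ell=1$ and halfspace cells. The model of Guan et al. (2025) has $K=1$.

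The main difficulty is that the covariance of the curves is the sum of a within-subgroup part and a between-subgroup part. Residuals separate the two only after the subgroups are known. Our method for finding the subgroups, in turn, needs the within-subgroup part.

Related problems have been solved under additional structure. Arora et al. (2012) allow Gaussian noise with unknown covariance but require independent latent factors. Jaffe et al. (2018) allow dependent binary factors with spherical noise, and Kueng and Tropp (2021) treat the noise-free case. Lindsay (1989) recovers the common variance of a univariate mixture from moments whose order grows with the number of components. For general mixtures with an unknown common covariance, Diakonikolas et al. (2017) prove superpolynomial statistical query lower bounds. We are not aware of a published polynomial-time method that allows both arbitrarily dependent binary factors and an arbitrary unknown Gaussian covariance.

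Our results assume bounded covariates, a Gaussian $\nu$ and linearly independent effect curves. The Gaussian assumption is stronger than the error conditions of Guan et al. (2025). There are three contributions.

First, the within-curve covariance can be estimated before anything is known about the subgroups (Theorem 1). The noise-free curves lie on an unknown quadric. This yields a differential equation whose coefficients contain the covariance, and a convex relaxation of that equation turns out to be exact. Moments of order six suffice for every $K$.

Second, the regression function can be learned in polynomial time when the cells are convex and little mass lies near their boundaries (Theorem 2). The covariate distribution is otherwise unrestricted. Linear independence cannot be dropped unless noisy parities are easy to learn (Proposition 1).

Third, for nondegenerate crossing planes with $d=1$ and one smoothly distributed grouping variable, we recover $K$ and every plane at rate $1/n$ (Theorem 3).

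Section 2 gives the estimators of the covariance and the regression function. Section 3 extracts the planes. Section 4 states the theory, and Section 5 discusses its limits. All proofs are in the Appendix.

## 2 Estimation Procedure

Each subject is measured at $M\ge6$ times, giving $Y_m=Y(s_m)+e_m$. The times are independent, uniform on $[0,1]$, and independent of $(V,\nu)$. Given $(V,\nu)$ and the times, the errors $e_m$ are independent with mean zero. They need not be Gaussian or homoscedastic.

Fix orthonormal functions $\varphi=(\varphi_1,\dots,\varphi_r)^{\mathrm T}$ and put $W=\int Y(s)\varphi(s)\,ds$. Model (1) becomes
$$
W=\mu(V)+\varepsilon,\qquad \mu(V)=BX+\sum_{\ell}\sum_{j\ge1}D_{\ell j}\tilde X I_{\ell j},\qquad \operatorname{cov}(\varepsilon)=\Phi. \tag{2}
$$
The $r\times Kd$ matrix $D=(D_{\ell j})$ holds the basis coefficients of the effect curves. Our targets are $\Phi$, $\mu$ and the planes.

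The vector $W$ is not observed, but its moments can be estimated from products of distinct measurements, as in Yao et al. (2005). Put $Y^{(m)}=Y_m\varphi(s_m)$. For a polynomial $g(x,y)$ of degree at most six, let $g^\circ$ be the statistic obtained by replacing $x$ with $X$ and each monomial $y_{a_1}\cdots y_{a_j}$, $a_1\le\dots\le a_j$, with $Y^{(1)}_{a_1}\cdots Y^{(j)}_{a_j}$. Conditional independence gives
$$
E(g^\circ\mid V)=E\{g(X,W)\mid V\}. \tag{3}
$$
Only (2) and (3) are used below. A common grid is therefore covered too: let $W$ be the vector of measurements, set $Y^{(m)}=W$, and include the measurement error in $\varepsilon$.

We observe $4n$ independent subjects, split into four folds of size $n$. We write $\mathbb P_n$ for an average over a fold, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. Derivatives $\nabla$ act on $y$. The procedures use one input $R\ge2$, a bound on the size and conditioning of the problem that is specified in Section 4.

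### 2.1 The Covariance Estimation

Since the memberships are binary, $(X,\mu)$ satisfies a quadratic equation $P_*(X,\mu)=0$ whose quadratic part in $\mu$ is positive definite. By Gaussian integration by parts (Stein, 1981), the operator $P_*(x,y-\Phi\nabla)$ then maps every polynomial to one with mean zero at $(X,W)$. This condition is not linear in the unknowns $(P_*,\Phi)$, so we relax it.

Write $u=(x^{\mathrm T},y^{\mathrm T})^{\mathrm T}$ and consider the operators
$$
\mathcal Lg=(u^{\mathrm T}Qu+\tau)\,g-(2Cy+C_0x)^{\mathrm T}\nabla g+\operatorname{tr}(F\nabla^2g), \tag{4}
$$
with $Q$ and $F$ symmetric. Let $A$ be the $y$-block of $Q$. The true operator has $C=\Phi A$ and $F=\Phi A\Phi$. We keep only the convex constraints
$$
A\succeq I,\qquad \begin{pmatrix}A&C^{\mathrm T}\\ C&F\end{pmatrix}\succeq0. \tag{5}
$$
For symmetric $S$, define $N(S)=SAS-CS-SC^{\mathrm T}+F$. Let $\operatorname{proj}$ denote the Frobenius projection onto symmetric matrices with eigenvalues in $[0,R]$.

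**Algorithm 1** (first fold).

1. Among operators (4) that satisfy (5) and whose coefficients have entries at most $R^{12}$ in absolute value, minimize $\max_g|\mathbb P_n(\mathcal Lg)^\circ|$ to within $1/n$. The maximum is over monomials $g(x,y)$ of degree at most four.
2. Set $\hat\Phi=\operatorname{proj}(CA^{-1})$.
3. Let $\hat\Sigma$ be the plug-in estimate, based on (3), of $\Sigma=EWW^{\mathrm T}-EWX^{\mathrm T}(EXX^{\mathrm T})^{-1}EXW^{\mathrm T}$. Use a generalized inverse if necessary.
4. Form $\Psi=A^{1/2}N(\hat\Sigma)A^{1/2}$, and let $\Psi_+$ be $\Psi$ with its eigenvalues below $R^{-6}/2$ set to zero. Set
$$
\check\Phi=\operatorname{proj}\bigl(\hat\Sigma-A^{-1/2}\Psi_+^{1/2}A^{-1/2}\bigr),\qquad \check K=\operatorname{rank}(\Psi_+)/d.
$$

**Remark 1.** Kukush et al. (2004) fit quadrics by correcting moments for isotropic noise. Capitao-Miniconi and Gassiat (2023) deconvolve spherical data when the unknown noise has independent coordinates. In Algorithm 1, the quadric and the full noise covariance are both unknown and are found by a single convex program.

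### 2.2 The Mean Estimation

We predict the first two moments of the noise-free response together. Let
$$
\mathcal C=\{\omega=(y,S):S\succeq yy^{\mathrm T},\ \operatorname{tr}S\le1\},\quad
u_x(\omega)=\begin{pmatrix}x\\y\end{pmatrix},\quad
\phi_x(\omega)=\operatorname{vec}\begin{pmatrix}xx^{\mathrm T}&xy^{\mathrm T}\\ yx^{\mathrm T}&S\end{pmatrix}.
$$
The working parameter $\theta=(J_1,\dots,J_{q+1},H)$ consists of skew-symmetric matrices $J_a$ and a positive semidefinite matrix $H$. Put $J(z)=\sum_az_aJ_a$ and, at covariate value $(x,z)$,
$$
\Gamma_\theta(\omega',\omega)=u_x(\omega')^{\mathrm T}J(z)u_x(\omega)+\{\phi_x(\omega)-\phi_x(\omega')\}^{\mathrm T}H\phi_x(\omega).
$$
This function is affine in $\omega'$, convex in $\omega$, and zero when $\omega'=\omega$. By the minimax theorem, $\min_\omega\max_{\omega'}\Gamma_\theta\le0$ over $\mathcal C$. Let $\omega(\theta;x,z)\in\mathcal C$ be the output of a fixed convex solver that guarantees
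$$
\max_{\omega'\in\mathcal C}\Gamma_\theta\{\omega',\omega(\theta;x,z)\}\le1. \tag{6}
$$

**Algorithm 2** (second fold). Start from $\theta_0=0$. For $i=1,\dots,n$:

1. Compute $\omega_i=\omega(\theta_{i-1};V_i)$, $\hat u_i=u_{X_i}(\omega_i)$ and $\hat\phi_i=\phi_{X_i}(\omega_i)$.
2. Let $u_i$ and $\phi_i$ be the same two maps evaluated at $(Y_i^{(1)},(yy^{\mathrm T})_i^\circ-\hat\Phi)$.
3. Obtain $\theta_i$ from
$$
J_a\leftarrow J_a+Z_{ia}\operatorname{skew}(u_i\hat u_i^{\mathrm T}),\qquad
H\leftarrow\bigl[H+\operatorname{sym}\{(\hat\phi_i-\phi_i)\hat\phi_i^{\mathrm T}\}\bigr]_+,
$$
where $[\cdot]_+$ sets negative eigenvalues to zero.

The estimate $\hat\mu(x,z)$ is the average over $i$ of the $y$-component of $\omega(\theta_{i-1};x,z)$.

**Remark 2.** The matrix $H$ makes the predictions obey the quadratic equations that the true means obey. The matrices $J_a$ then prevent confusion between cells that a plane separates. The update follows the approachability argument of Blackwell (1956) and is related to multicalibration (Hébert-Johnson et al., 2018). Relaxing Boolean equations through second moments is the idea behind theta bodies (Gouveia et al., 2010). That first moments determine a halfspace goes back to Chow (1961).

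## 3 Identification Procedure

In this section $d=1$ and the groupings are crossing planes, normalized as in Guan et al. (2025):
$$
\mu(V)=BX+\tilde X\sum_{k=1}^KD_kI(U_k>0),\qquad U_k=Z_1+Z_2^{\mathrm T}\gamma_k. \tag{7}
$$
A small shift of $Z_1$ usually crosses no plane and occasionally crosses one. The resulting jump in $\hat\mu$ shows which plane was crossed. We use these jumps for a first estimate, and then take Newton steps with a shrinking bandwidth.

Set $t=n^{-1/32}$ and $n_0=\lceil n^{3/64}\rceil$. Let $V^+$ denote $V$ with $Z_1$ increased by $t$. Let $\kappa(s)$ equal $1$ for $|s|\le1$, $-1$ for $1<|s|\le2$, and $0$ otherwise.

**Algorithm 3** (third and fourth folds).

1. Among the first $n_0$ subjects of the third fold, take those with $|\tilde X_i|\ge1/(2R^2)$ and compute $\Delta_i=\{\hat\mu(V_i^+)-\hat\mu(V_i)\}/\tilde X_i$. Retain those with $|\Delta_i|>1/(2R)$.
2. Link two retained subjects if $|\Delta_i-\Delta_{i'}|\le1/(2R)$. Let $\hat K$ be the number of connected components.
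3. In each component, set $w=\Delta_i/|\Delta_i|^2$ for one member $i$. Initialize $\gamma$ by the least squares regression of $-Z_1$ on $Z_2$ within the component.
4. Put $b_j=2^{1-j}(Rt)^{1/2}$. For $j=0,1,\dots$ while $b_j\ge1/n$, take $n_j'=\lceil(n/b_j)^{1/2}/5\rceil$ new subjects from the fourth fold. For each component, with $\hat U=Z_1+Z_2^{\mathrm T}\gamma$, compute over this batch
$$
\hat G=\frac1{2b_jn_j'}\sum\tilde X^2Z_2Z_2^{\mathrm T}I(|\hat U|\le b_j),\qquad
\hat s=\frac1{n_j'}\sum\tilde XZ_2\,w^{\mathrm T}Y^{(1)}\kappa(\hat U/b_j).
$$
Add to $\gamma$ the projection of $\hat G^{-1}\hat s$ onto the ball of radius $b_j$ about zero. Make no move if $\hat G$ is singular, and stop if the fold is exhausted.

The final values are $\hat\gamma_1,\dots,\hat\gamma_{\hat K}$.

## 4 Asymptotic Properties

All bounds hold for every $n$, so $K$ and the dimensions may grow with $n$. The letter $c$ denotes an absolute constant that may change between occurrences.

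Each optimization above is a convex program of polynomial size over a bounded semidefinite set. The ellipsoid method solves it to the stated tolerance in polynomial time (Grötschel et al., 1988). Hence all three algorithms, and each evaluation of $\hat\mu$, take time polynomial in $n$, $R$ and the bit length of the data.

### 4.1 Covariance Estimation Theory

**Assumption 1.**

(i) $K,p,q,r\le R$, and $|X|,|Z|,|\mu(V)|\le1$ almost surely.

(ii) $\|B\|,\|D\|,\|\Phi\|\le R$, and $E(|Y^{(m)}|^{12}\mid V)\le R$.

(iii) $E\tilde X_a^2\ge1/R$ for each coordinate $a$.

(iv) $D^{\mathrm T}D\succeq R^{-2}I$.

**Assumption 2.** The vector $\varepsilon$ is $\mathcal N(0,\Phi)$ and is independent of $V$.

The unit bounds in Assumption 1(i) are a choice of scale. Assumption 1(iv) is the quantitative form of linear independence. It concerns the $r$ basis coefficients of the effect curves, and $r$ may be far larger than $M$. Assumption 2 holds when $\nu$ is a Gaussian process independent of $V$. The matrix $\Phi$ may be singular, and the noise may lie in the span of the effect curves.

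Let $\xi$ be the vector that stacks $X$ and all $\tilde XI_{\ell j}$ with $j\ge1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. The cells may be arbitrary measurable sets, and $Z$ need not be observed.*

*(i) $E|\hat\Phi-\Phi|^2\le R^cn^{-1/2}$.*

*(ii) If also $E(\tilde X_a^2\,\xi\xi^{\mathrm T})\succeq R^{-1}I$ for each $a$, then*
$$
E|\check\Phi-\Phi|^2\le R^c/n,\qquad P(\check K\ne K)\le R^c/n .
$$

When $X$ is constant, $W$ follows a Gaussian mixture with up to $2^K$ components. The means are vertices of an unknown parallelepiped, and the weights are arbitrary. The condition in (ii) then says only that the memberships have a nonsingular covariance matrix. Theorem 1 estimates the common covariance at the parametric rate, with a constant polynomial in $K$.

The case $K=0$ is included. Thus rejecting when $\check K>0$ is a consistent test for the existence of subgroups, and it needs no list of candidate grouping variables.

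### 4.2 Subgroup Identification Theory

**Assumption 3.** For each $\ell$ and $j\ne j'$, there is a unit vector $\psi_{\ell jj'}=-\psi_{\ell j'j}$ with $z^{\mathrm T}\psi_{\ell jj'}\ge0$ for all $z\in\mathcal A_{\ell j}$.

If $Z$ contains a constant coordinate, this holds for every partition into convex sets. Examples are halfspaces, parallel slabs, Voronoi cells and the leaves of an oblique tree of any depth. Define the boundary mass
$$
\pi(h)=\max_{\ell,\,j\ne j'}P\bigl(Z\in\mathcal A_{\ell j},\ Z^{\mathrm T}\psi_{\ell jj'}<h\bigr).
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $V$ belong to a new subject. For every $h\in(0,1]$,*
$$
E|\hat\mu(V)-\mu(V)|^2\le R^c\bigl\{n^{-1/8}/h+\pi(h)\bigr\}.
$$
*Under the condition of Theorem 1(ii), using $\check\Phi$ in Algorithm 2 replaces $n^{-1/8}$ with $n^{-1/4}$.*

If the boundary scores have densities bounded by $R$, the risk is at most $R^cn^{-1/16}$. Discrete grouping variables are covered when they keep a distance of at least $1/R$ from the boundaries. In both cases the sample size and time needed for risk $\epsilon$ are polynomial in $R$ and $1/\epsilon$. The risk for the whole mean curve adds the usual error from truncating the basis.

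**Proposition 1.** *Suppose that some polynomial-time estimator satisfied the bound of Theorem 2 for $M=6$ without Assumption 1(iv). Then parities of a uniform vector in $\{0,1\}^q$ could be learned in polynomial time from labels flipped with probability $1/4$.*

The latter problem is a standard hardness assumption; see Blum et al. (2003). The instances in the proof have constant effect curves, so they are in effect scalar regressions. Variation of the effects along the curve is what makes many subgroups tractable.

**Assumption 4.** Model (7) holds with $|\gamma_k|\le R$, and the following conditions are met.

(i) Given $(X,Z_2)$, the variable $Z_1$ has a density $f$ whose square root is $R$-Lipschitz on $\mathbb R$.

(ii) $G_k=E\{\tilde X^2Z_2Z_2^{\mathrm T}f(-Z_2^{\mathrm T}\gamma_k\mid X,Z_2)\}\succeq R^{-1}I$ for every $k$.

(iii) $P(|U_j|\le s,\ |U_k|\le s)\le Rs^2$ for all $j\ne k$ and $s>0$.

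Part (i) restricts only one grouping variable. Part (ii) makes each plane identifiable. Part (iii) keeps the planes distinct and resembles Assumption 4(iii) of Yan and Chen (2024).

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold. For every $x>0$, with probability at least $1-R^c(n^{-1/64}+x^{-1/2})$, we have $\hat K=K$ and, after relabeling,*
$$
\max_k|\hat\gamma_k-\gamma_k|\le x/n .
$$
*In particular, for a fixed model, the number of sampled subjects assigned to a wrong subgroup is $O_p(1)$.*

The order $1/n$ cannot be improved, because moving a plane by $o(1/n)$ changes no sampled membership with probability tending to one. The smoothed estimator of Guan et al. (2025), for one plane, has rate $(h/n)^{1/2}$ with $nh^2\to\infty$, which is slower than $n^{-3/4}$.

## 5 Discussion

With Gaussian deviations and linearly independent effect curves, the within-curve covariance can be separated from the subgroup structure before that structure is fitted. Under the boundary conditions of Section 4.2, this makes a model with exponentially many subgroups learnable in polynomial time from six measurements per subject.

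The results are theoretical. The polynomial degrees are large, and we report no numerical study. We do not know whether six measurements are necessary, or whether the boundary mass can be removed from Theorem 2.

Gaussianity is used only in Theorem 1. Appendix B applies to any error with conditional mean zero and constant conditional covariance, given an independent estimate of that covariance. Obtaining such an estimate in polynomial time for a general non-Gaussian $\nu$ remains open.

## Appendix

Write $a\lesssim b$ for $a\le R^cb$. Since $R\ge2$, this notation also absorbs numerical constants.

### A Proof of Theorem 1

**Step 1: equations satisfied by the signal.** Let $D^+=(D^{\mathrm T}D)^{-1}D^{\mathrm T}$ and $\Pi=I-DD^+$. Define
$$
v(x,y)=D^+(y-Bx),\qquad v_\perp(x,y)=\Pi(y-Bx).
$$
Index the coordinates $v_k$ of $v$ and the rows $w_k^{\mathrm T}$ of $D^+$ by $k=(\ell,j,a)$. Put $P_k=v_k(v_k-\tilde x_a)$. At $(X,\mu)$ we have $v_k=\tilde X_aI_{\ell j}$, and hence
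$$
v_\perp=0,\qquad P_k=0,\qquad \nabla P_k=(2v_k-\tilde X_a)w_k,\qquad (2v_k-\tilde X_a)^2=\tilde X_a^2. \tag{8}
$$
Also $\sum_kw_kw_k^{\mathrm T}\succeq R^{-2}(I-\Pi)$. The quadratic form
$$
P_*=R^2\sum_kP_k+|v_\perp|^2=u^{\mathrm T}Q_*u
$$
therefore vanishes at $(X,\mu)$, and its $y$-block satisfies $A_*\succeq I$. Assumption 1 gives $\|Q_*\|\le8R^6\le R^9$.

**Step 2: removing the noise.** On polynomials, define $\mathsf T=\exp\{-\operatorname{tr}(\Phi\nabla^2)/2\}$. The series is finite. Averaging over $\varepsilon$ acts as $\mathsf T^{-1}$, so
$$
E(\mathsf Tg)(X,W)=Eg(X,\mu). \tag{9}
$$
The operator $\mathsf T$ commutes with $x$ and $\nabla$, and $y\,\mathsf T=\mathsf T(y+\Phi\nabla)$. Substituting into (4) gives $\mathcal L\mathsf T=\mathsf T\mathcal L'$, where
$$
\mathcal L'g=P'g-\{2(C-\Phi A)y+C_0'x\}^{\mathrm T}\nabla g+\operatorname{tr}\{N(\Phi)\nabla^2g\} \tag{10}
$$
for some polynomial $P'$ and matrix $C_0'$. Completing the square and using (5),
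$$
N(\Phi)=(CA^{-1}-\Phi)A(CA^{-1}-\Phi)^{\mathrm T}+(F-CA^{-1}C^{\mathrm T})\succeq(CA^{-1}-\Phi)(CA^{-1}-\Phi)^{\mathrm T}. \tag{11}
$$

**Step 3: the program has a small value.** The operator $\mathcal L_*=\mathsf TP_*\mathsf T^{-1}=P_*(x,y-\Phi\nabla)$ has the form (4), with
$$
(A,C,F)=(A_*,\Phi A_*,\Phi A_*\Phi),\qquad \tau=-\operatorname{tr}(A_*\Phi).
$$
It satisfies (5) and the coefficient bound in Algorithm 1. By (9), for every polynomial $g$,
$$
E\mathcal L_*g(X,W)=E(P_*\mathsf T^{-1}g)(X,\mu)=0 .
$$

Let $\zeta=n^{-1}+\max_g|\mathbb P_ng^\circ-Eg(X,W)|$, with the maximum over monomials of degree at most six. The number of such monomials is $\lesssim1$. By Hölder's inequality, each $g^\circ$ has second moment at most $R$. Thus (3) gives $E\zeta^2\lesssim1/n$.

The criterion at $\mathcal L_*$ is $\lesssim\zeta$, and so is the criterion at the computed operator $\mathcal L$. It follows that $|E\mathcal Lg(X,W)|\lesssim\zeta$ for every monomial of degree at most four. Here and below, expectations involving $\mathcal L$ are over a new subject, with $\mathcal L$ held fixed.

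If $g$ has degree at most four and coefficients $\lesssim1$, then so does $\mathsf Tg$. For every such $g$, Step 2 yields
$$
|E\mathcal L'g(X,\mu)|=|E\mathcal L\mathsf Tg(X,W)|\lesssim\zeta. \tag{12}
$$

**Step 4: part (i).** Take $g=\sum_kP_k^2+|v_\perp|^2$. By (8), both $g$ and $\nabla g$ vanish at $(X,\mu)$, and
$$
E\nabla^2g(X,\mu)=2\sum_kE(\tilde X_a^2)\,w_kw_k^{\mathrm T}+2\Pi\succeq2R^{-3}I .
$$
Only the last term of (10) survives. Since $N(\Phi)\succeq0$, (11) and (12) give
$$
|CA^{-1}-\Phi|^2\le\operatorname{tr}N(\Phi)\lesssim\zeta. \tag{13}
$$
Projection does not increase the distance to $\Phi$. Taking expectations proves (i).

**Step 5: part (ii).** At $(X,\mu)$, the vector in braces in the first-order term of (10) equals $\Lambda\xi$ for a matrix $\Lambda$. Its last $Kd$ columns are $2(C-\Phi A)D$. Let $\lambda(x,y)$ be any coordinate of $(x,v(x,y))$. At $(X,\mu)$ it equals the corresponding coordinate of $\xi$.

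Apply (12) to $g=P_k(2v_k-\tilde x_a)\lambda$. At $(X,\mu)$ we have $g=0$ and $\nabla g=\tilde X_a^2\lambda w_k$. The second-order term of (10) is $\lesssim\zeta$ by (13). Hence
$$
|w_k^{\mathrm T}\Lambda\,E(\tilde X_a^2\xi\xi^{\mathrm T})|\lesssim\zeta ,
$$
and so $|w_k^{\mathrm T}\Lambda|\lesssim\zeta$.

Next apply (12) to $\lambda$ times a coordinate of $v_\perp$. This gives $|\Pi\Lambda E(\xi\xi^{\mathrm T})|\lesssim\zeta$. Since $|\tilde X_a|\le1$, we have $E\xi\xi^{\mathrm T}\succeq R^{-1}I$, so $|\Pi\Lambda|\lesssim\zeta$. As $\Lambda=DD^+\Lambda+\Pi\Lambda$, we conclude that
$$
|(C-\Phi A)D|\lesssim\zeta. \tag{14}
$$

Put $\Xi=\Sigma-\Phi$. Then $\Xi=D\Omega D^{\mathrm T}$, where $\Omega\succeq R^{-1}I$ is the Schur complement of the $X$-block in $E\xi\xi^{\mathrm T}$. Thus $\Xi$ has rank $Kd$, and its nonzero eigenvalues are at least $R^{-3}$. Because $A\succeq I$, the same is true of $G=A^{1/2}\Xi A^{1/2}$. Direct expansion gives
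$$
N(\Sigma)=\Xi A\Xi+N(\Phi)-(C-\Phi A)\Xi-\Xi(C-\Phi A)^{\mathrm T}.
$$

Work on the event $\zeta\le R^{-c}$, for a large enough absolute $c$. Its complement has probability $\lesssim1/n$. On this event $|\hat\Sigma-\Sigma|\lesssim\zeta$, so (13) and (14) give $|\Psi-G^2|\lesssim\zeta$. The eigenvalues of $\Psi$ then avoid $(R^{-6}/4,3R^{-6}/4)$, and exactly $Kd$ of them lie above this interval. Hence $\check K=K$.

Outside that interval, $s\mapsto s^{1/2}I(s\ge R^{-6}/2)$ agrees with a function whose Lipschitz constant is $\lesssim1$. Applying a Lipschitz function to symmetric matrices is Lipschitz in the Frobenius norm with the same constant, as one sees by expanding in the two eigenbases. Therefore $|\Psi_+^{1/2}-G|\lesssim\zeta$, and $|\check\Phi-\Phi|\lesssim\zeta$. Off the event, $|\check\Phi-\Phi|\lesssim1$. This proves (ii). ∎

### B Proof of Theorem 2

Condition on the first fold. Put $\eta=|\hat\Phi-\Phi|$ and $\epsilon=n^{-1/2}+\eta$, and note that $\epsilon\lesssim1$. Let $\omega_i^*=(\mu(V_i),\mu(V_i)\mu(V_i)^{\mathrm T})\in\mathcal C$. Write $\bar E$ for expectation over the second fold and a uniformly chosen index $i$.

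**Lemma 1.** *For every fixed parameter $\theta^*$, we have $\bar E\,\Gamma_{\theta^*}(\omega_i^*,\omega_i)\lesssim\epsilon|\theta^*|$.*

*Proof.* Let $d_i$ be the increment in Algorithm 2 before the projection $[\cdot]_+$. Assumption 1 gives $E|d_i|^2\lesssim1$. For any parameter $\theta$,
$$
\langle\theta,d_i\rangle=u_i^{\mathrm T}J(Z_i)\hat u_i+(\hat\phi_i-\phi_i)^{\mathrm T}H\hat\phi_i .
$$
Suppose $\theta$ depends only on earlier subjects. By (3) and $|\hat\phi_i|\le2$, the mean of this expression given those subjects and $V_i$ is within $2\eta|\theta|$ of $\Gamma_\theta(\omega_i^*,\omega_i)$.

Take $\theta=\theta_{i-1}$ and put $a_i^2=E|\theta_i|^2$. The projection does not increase the norm, so (6) gives
$$
a_i^2\le a_{i-1}^2+4\eta a_{i-1}+R^c .
$$
Summing yields $(\max_ia_i)^2\le4n\eta\max_ia_i+nR^c$. Hence $a_n\lesssim n\epsilon$.

The projection adds a positive semidefinite matrix to $H$, so $\langle\theta^*,\theta_n\rangle\ge\sum_i\langle\theta^*,d_i\rangle$. Taking expectations,
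$$
n\bar E\,\Gamma_{\theta^*}(\omega_i^*,\omega_i)\le|\theta^*|a_n+2n\eta|\theta^*| . \qquad ∎
$$

We drop the index $i$ and write $\omega=(y,S)$. Let $\tilde y$ be an auxiliary random vector with mean $y$ and second moment $S$, and let $\tilde E$ be its expectation.

Fix a grouping $\ell$. For $j\ge1$, let $v_j\in\mathbb R^d$ be block $(\ell,j)$ of the map $v$ in Appendix A. Put $v_0=\tilde x-\sum_{j\ge1}v_j$. Each $v_j$ is linear in $u=(x,y)$, and $v_j(X,\mu)=\tilde XI_{\ell j}$ for all $j\ge0$. Define
$$
e_{\ell j}=\tilde E|v_j(X,\tilde y)|^2,\qquad \rho_{\ell j}=e_{\ell j}-\tilde X^{\mathrm T}v_j(X,y),\qquad \rho_\perp=\tilde E|v_\perp(X,\tilde y)|^2 .
$$

Each $\rho$ has the form $\alpha^{\mathrm T}\phi_X(\omega)$ for a fixed vector $\alpha$ with $|\alpha|\lesssim1$, and each vanishes at $\omega^*$. Choosing $J^*=0$ and $H^*=\alpha\alpha^{\mathrm T}$ makes $\Gamma_{\theta^*}(\omega^*,\omega)=\rho^2$. Lemma 1 gives
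$$
\bar E|\rho|\lesssim\epsilon^{1/2}. \tag{15}
$$

Now fix $j\ne j'$ and write $\psi=\psi_{\ell jj'}$. Choose $H^*=0$ and the skew-symmetric form
$$
u'^{\mathrm T}J^*(z)u=(z^{\mathrm T}\psi)\{v_j(u')^{\mathrm T}v_{j'}(u)-v_{j'}(u')^{\mathrm T}v_j(u)\},
$$
for which $|\theta^*|\lesssim1$. The score $Z^{\mathrm T}\psi$ is nonnegative on $\mathcal A_{\ell j}$ and nonpositive on $\mathcal A_{\ell j'}$. Therefore
$$
\Gamma_{\theta^*}(\omega^*,\omega)=|Z^{\mathrm T}\psi|\bigl\{I_{\ell j}(e_{\ell j'}-\rho_{\ell j'})+I_{\ell j'}(e_{\ell j}-\rho_{\ell j})\bigr\}.
$$
Each $e$ is nonnegative, so Lemma 1 and (15) give $\bar E\,|Z^{\mathrm T}\psi|I_{\ell j}e_{\ell j'}\lesssim\epsilon^{1/2}$. Since also $e_{\ell j'}\lesssim1$, splitting at $|Z^{\mathrm T}\psi|=h$ yields
$$
\bar E\,I_{\ell j}e_{\ell j'}\lesssim\epsilon^{1/2}/h+\pi(h). \tag{16}
$$

Finally,
$$
y-\mu=v_\perp(X,y)+D\{v(X,y)-v(X,\mu)\}.
$$
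On $\mathcal A_{\ell j}$, the error in block $j'\ne j$ is $v_{j'}(X,y)$, whose squared norm is at most $e_{\ell j'}$. The error in block $j$ is minus the sum of these errors. Hence
$$
|y-\mu|^2\lesssim\rho_\perp+\sum_\ell\sum_{j\ne j'}I_{\ell j}e_{\ell j'} .
$$
By (15) and (16), $\bar E|y-\mu|^2\lesssim\epsilon^{1/2}/h+\pi(h)$.

Since $V_i$ is independent of $\theta_{i-1}$, it may be replaced by the covariates of a new subject. Jensen's inequality then transfers the bound to the average $\hat\mu$. Theorem 1 gives $E\epsilon^{1/2}\lesssim n^{-1/8}$ for $\hat\Phi$, and $E\epsilon^{1/2}\lesssim n^{-1/4}$ for $\check\Phi$. ∎

### C Proof of Proposition 1

Let $z\in\{0,1\}^q$ be uniform, let $\mathcal S$ be the unknown set of $K$ coordinates, and put $T=\sum_{a\in\mathcal S}z_a$. The parity has the familiar threshold representation
$$
\chi=(-1)^T=1+2\sum_{k=1}^K(-1)^kI(T>k-1/2).
$$
Take $X=\tilde X=1$, $Z=(1,z)/\sqrt{q+1}$, $r=1$, $\varphi_1\equiv1$ and $\nu=0$. With $\beta\equiv1/20$ and $\delta_k\equiv(-1)^k/10$, we have $\mu=\chi/20$. Let the six measurements be conditionally independent signs with mean $\chi/20$.

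Assumptions 1–3 hold with $R=q+1$, except for Assumption 1(iv). Moreover, $\pi(h)=0$ for $h=(q+1)^{-3/2}/2$.

Let $P_\pm$ be the law of the six signs given $\chi=\pm1$. Their likelihood ratio lies between $(19/21)^6$ and $(21/19)^6<3$. Thus $Q_\pm=(3P_\pm-P_\mp)/2$ are probability laws, and $P_\pm=\frac34Q_\pm+\frac14Q_\mp$. Given a noisy label, drawing from the corresponding $Q_\pm$ therefore produces an exact sample from the model.

The sign of $\hat\mu$ differs from $\chi$ with probability at most $400\,E|\hat\mu-\mu|^2$. The assumed bound makes this arbitrarily small with polynomially many samples. ∎

### D Proof of Theorem 3

We may assume that $n\ge R^c$ for a large absolute $c$ and that $x\ge6$, since otherwise the claim is trivial.

The density $f$ vanishes outside $[-1,1]$. Assumption 4(i) therefore implies that $f\le R^2$ and that $f$ is $2R^2$-Lipschitz. Hence $\pi(h)\lesssim h$, and Theorem 2 gives $E|\hat\mu(V)-\mu(V)|^2\lesssim n^{-1/16}$.

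**Step 1: finding the planes.** Assumption 4(i) gives $f(z-t)\le2f(z)+2R^2t^2$. Integrating over the support of the shifted density, for every measurable set $\mathcal E$,
$$
P(V^+\in\mathcal E)\le2P(V\in\mathcal E)+4R^2t^2 .
$$
Apply this to $\mathcal E=\{|\hat\mu-\mu|>1/(128R^3)\}$, and use Markov's inequality and Assumption 4(iii). Except with probability
$$
\lesssim n_0(n^{-1/16}+t^2)\lesssim n^{-1/64},
$$
none of the $n_0$ subjects has $V_i\in\mathcal E$, has $V_i^+\in\mathcal E$, or crosses two planes when shifted.

On this event, $\Delta_i$ is within $1/(32R)$ of $D_k$ if $-t<U_{ki}\le0$. It is within $1/(32R)$ of zero if no plane is crossed. Assumption 1(iv) gives $|D_k|\ge1/R$ and $|D_j-D_k|\ge\sqrt2/R$. The components are therefore exactly the nonempty sets
$$
\mathcal I_k=\{i\le n_0:\ |\tilde X_i|\ge1/(2R^2),\ -t<U_{ki}\le0\}.
$$

Let $S_k=\sum_{i\in\mathcal I_k}Z_{2i}Z_{2i}^{\mathrm T}$. Since $I\{|\tilde X|\ge1/(2R^2)\}\ge\tilde X^2-1/(4R^4)$,
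$$
ES_k\succeq n_0t\,\{G_k-(R^{-2}/4+2R^2t)I\}\succeq\frac{n_0t}{2R}I,\qquad E|S_k-ES_k|^2\le n_0tR^2 .
$$
By Chebyshev's inequality, every $S_k\succeq n_0t(4R)^{-1}I$, except with probability $\lesssim1/(n_0t)\le n^{-1/64}$. Then every $\mathcal I_k$ is nonempty, so $\hat K=K$.

The errors $U_{ki}$ in the least squares regression are at most $t$ in absolute value. The initial estimate is thus within
$$
\{n_0t^2/\lambda_{\min}(S_k)\}^{1/2}\le2(Rt)^{1/2}=b_0
$$
of $\gamma_k$. Also $|w|\le2R$, and $\vartheta=w^{\mathrm T}D_k$ satisfies $|\vartheta-1|\le1/16$.

**Step 2: one Newton step.** Condition on the past. Write $b=b_j$, $n'=n_j'$ and $e=\gamma_k-\gamma$, and suppose that $|e|\le b$. Then $U_k=\hat U+Z_2^{\mathrm T}e$, with $|Z_2^{\mathrm T}e|\le b$.

On the band $|\hat U|\le2b$ we have $|U_k|\le3b$. The conditional density of $Z_1$ there differs from $f(-Z_2^{\mathrm T}\gamma_k\mid X,Z_2)$ by at most $6R^2b$. It follows that $|E\hat G-G_k|\lesssim b$.

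To compute $E\hat s$, replace $Y^{(1)}$ by $\mu$. For $j'\ne k$, replace $I(U_{j'}>0)$ by $I(U_{j'}-U_k>0)$, which depends only on $Z_2$. The two indicators differ only if $|U_{j'}|\le|U_k|$. On the band this has probability at most $9Rb^2$, by Assumption 4(iii). After these replacements, only the term for plane $k$ in (7) depends on $Z_1$. Now
$$
\int\kappa(s/b)\,ds=0,\qquad \int\kappa(s/b)I(s+a>0)\,ds=a\quad\text{for }|a|\le b .
$$
Freezing the density on the band therefore gives
$$
|E\hat s-\vartheta G_ke|\lesssim b^2 .
$$

The band has probability $\lesssim b$, so $E|\hat G-E\hat G|^2\lesssim1/(bn')$ and $E|\hat s-E\hat s|^2\lesssim b/n'$. Since $b\le b_0\le R^{-c}$, Chebyshev's inequality shows that
$$
|\hat G-G_k|\le\frac1{32R},\qquad |\hat s-\vartheta G_ke|\le\frac b{32R},
$$
except with probability $\lesssim1/(bn')\lesssim(nb)^{-1/2}$. In that case $\|\hat G^{-1}\|\le2R$, and
$$
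|\hat G^{-1}\hat s-e|\le|\hat G^{-1}(\hat s-\vartheta G_ke)|+\vartheta|\hat G^{-1}(G_k-\hat G)e|+|\vartheta-1|\,|e|\le b/2 .
$$
The ball of radius $b$ contains $e$, so the projection preserves this bound. The new error is at most $b_{j+1}$.

**Step 3: iteration.** The batches use at most $\frac n5\sum_{i\ge0}2^{-i/2}+\log_2n+1\le n$ subjects, so the fold is not exhausted.

Let $j$ be the first index with $3b_j\le x/n$. It is reached because the last bandwidth is below $2/n$. By Step 2 and a union bound over $k$, all earlier steps succeed except with probability
$$
\lesssim\sum_{i<j}(nb_i)^{-1/2}\lesssim x^{-1/2}.
$$
The error before step $j$ is then at most $b_j$, and the remaining moves total at most $2b_j$. This proves the bound on $\hat\gamma_k$.

On this event, a wrongly assigned subject has $|U_k|\le x/n$ for some $k$. The expected number of such subjects among all $4n$ is at most $8KR^2x$. The last assertion follows. ∎
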